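# The Number of Joint States of a Noisy Influence Process

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An influence model specifies how each of $C$ interacting chains moves, given the present joint state. It does not specify how the chains move together. The usual product rule gives a process on exponentially many joint states. The linear rule has small rank, but its "probabilities" can be negative. We ask how few joint states a true stochastic process needs in order to obey the influence equations exactly and for all time.

Suppose that at each step every chain ignores the present state with probability at least $\varepsilon$, where $0<\varepsilon\le 1/2$. Let $M$ be the sum of the numbers of states of the chains. Then $\exp(O(k\varepsilon^{-1}\log^2M))$ joint states suffice, even if any $k$ chains must move independently. For $k\ge2$ and $k/\varepsilon\le C^{1/4}$, this is optimal in the worst case, up to the constant in the exponent. For $k=1$, with boundedly many states and influencers per chain, $C^{O(1/\varepsilon)}$ joint states suffice, and the exponent must have order $1/\varepsilon$ as $\varepsilon\to0$. When the number of states per chain may grow, no polynomial in $M$ bounds the number of joint states, or even the rank of the transition matrix.

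Chapter 0 fixes the notation. Chapter 1 poses the question and relates it to earlier work. Chapter 2 constructs the small processes, and Chapter 3 gives networks that need many joint states. Chapter 4 states what remains open.

# Chapter 0. Notation and Preliminaries

This chapter recalls the influence model and its two known joint transition rules. It then proves two elementary lemmas.

There are $C\ge2$ chains, and chain $c$ has $m_c\ge2$ states. We write $m=\max_c m_c$, $M=\sum_c m_c$ and $[n]=\{1,\dots,n\}$. A **joint state** is a tuple $x=(x_1,\dots,x_C)$, and $X$ is the set of all joint states.

An **influence model** [1, 6] consists of initial laws $\pi^{(c)}$, weights $d^{(p,c)}\ge0$ with $\sum_p d^{(p,c)}=1$, and stochastic matrices $A^{(p,c)}$ of size $m_p\times m_c$. Its **influence matrix** $H$ has blocks $h^{(p,c)}=d^{(p,c)}A^{(p,c)}$. From the joint state $x$, chain $c$ moves to $s$ with probability
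$$P_c(s\mid x)=\sum_{p=1}^C h^{(p,c)}_{x_p,\,s}. \tag{0.1}$$
We call $p$ an **influencer** of $c$ if $d^{(p,c)}>0$. The **effective number of influencers** is
$$\Delta=\Big\lceil\max_c\Big(\sum_p\sqrt{d^{(p,c)}}\Big)^2\Big\rceil .$$
By the Cauchy–Schwarz inequality, $\Delta$ is at most the largest number of influencers of a chain. In the latent structure influence process [6], each chain is observed through its own memoryless channel.

Throughout, $0<\varepsilon\le1/2$. The model is **$\varepsilon$-noisy** if
$$\sum_s\min_xP_c(s\mid x)\ge\varepsilon\qquad\text{for every }c .$$
This is Doeblin's condition for one chain at a time. It allows zero transition probabilities.

The **marginalizing operator** $B$ is the $|X|\times M$ matrix whose row $x$ concatenates the indicator vectors of $x_1,\dots,x_C$. A joint transition matrix $G$ obeys (0.1) exactly when $GB=BH$. Dong [6] studies two choices of $G$:

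- the **linear rule** $G=BHB^+$, where $B^+$ is the pseudoinverse of $B$;
- the **product rule** $G(x,y)=\prod_cP_c(y_c\mid x)$ of Asavathiratham [1].

**Example 1.** Let every chain have states $\pm1$ and keep its own state with probability $(1+\rho)/2$, where $0<\rho<1$. Row $x$ of $BHB^+$ is the unique affine function of $y$ with the required marginals, namely $2^{-C}(1+\rho\sum_cx_cy_c)$. It is negative at $y=-x$ as soon as $\rho C>1$.

**Example 2.** Given a 3-CNF formula, take one binary chain per variable and one per clause. A variable chain starts as a fair coin and then moves to $0$. A clause chain starts at $0$ and picks one of its literals uniformly. It moves to $1$ with probability $1/2$ if that literal is true, and otherwise moves to $0$. Under the product rule, all clause chains can be $1$ at time 2 if and only if the formula is satisfiable. Thus exact inference under the product rule is NP-hard even for $m=2$, $\Delta\le3$ and $\varepsilon=1/2$. This is a variant of the reduction in [6, Theorem 5].

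Two real functions on $X$ **agree to order $k$** if they have the same marginals on every set of at most $k$ chains. The first lemma is Carathéodory's theorem, used as in Koller and Megiddo [11].

**Lemma 1.** *Let $X$ be a product of finite sets whose sizes sum to $M$, and let $V$ be an $r$-dimensional space of functions on $X$. There is a function $\lambda\ge0$, nonzero at no more than $r(M+1)^k$ points, such that $\lambda g$ agrees with $g$ to order $k$ for every $g\in V$. In particular, every law on $X$ agrees to order $k$ with a law on at most $(M+1)^k$ points of its support.*

*Proof.* There are at most $(M+1)^k$ events $E$ that prescribe the values of at most $k$ coordinates. Take a basis $g_1,\dots,g_r$ of $V$ and put $v(y)=(g_i(y)1_E(y))_{i,E}$. By Carathéodory's theorem for cones, $\sum_yv(y)=\sum_y\lambda(y)v(y)$ for some $\lambda\ge0$ with at most $r(M+1)^k$ nonzero values. ∎

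A **copying rule** for chain $c$ is a pair $(p,f)$. Here $p$ is a chain, called the parent, and $f$ maps the states of $p$ to those of $c$.

**Lemma 2.** *Let the model be $\varepsilon$-noisy and let $0<\eta\le\varepsilon$. For each $c$ there are a law $\nu_c$ on its states and a law $w_c$ on at most $Mm_c$ copying rules such that*
$$P_c(s\mid x)=(1-\eta)\sum_{(p,f)}w_c(p,f)\,1[f(x_p)=s]+\eta\,\nu_c(s), \tag{0.2}$$
*and $\big(\sum_{(p,f)}\sqrt{w_c(p,f)}\big)^2\le2m^2\Delta$.*

*Proof.* Put $e_{p,s}=\min_ih^{(p,c)}_{i,s}$ and $e=\sum_{p,s}e_{p,s}$. By (0.1), $e=\sum_s\min_xP_c(s\mid x)\ge\eta$. Let $\nu_c(s)=\sum_pe_{p,s}/e$.

For each $p$, the matrix $h^{(p,c)}_{i,s}-\eta e_{p,s}/e$ is nonnegative and has a constant row sum $d'_p\le d^{(p,c)}$. These row sums satisfy $\sum_pd'_p=1-\eta$. While the matrix is nonzero, choose a positive entry in each row and subtract the largest possible multiple of the corresponding $0/1$ matrix. Each subtraction creates a new zero. So the matrix is a combination of at most $m_pm_c$ maps $f$.

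Divide the coefficients by $1-\eta\ge1/2$ to obtain $w_c$. The Cauchy–Schwarz inequality gives $\sum_f\sqrt{w_c(p,f)}\le m\sqrt{2d^{(p,c)}}$, and we sum over $p$. ∎

# Chapter 1. Introduction

The linear rule is tractable but need not define a process. The product rule defines a process but is intractable. This chapter first describes the choices that lie between them, then gives the formal definitions, and finally summarizes the results.

## 1.1 The Freedom Left by the Influence Equations

Dong [6] motivates influence modeling by the observation that a group uses only a small part of its joint state space. He defines the latent process through (0.1) alone, and points out that this leaves it incompletely specified. These two remarks suggest our question. *Can the specification always be completed so that the process really does stay on a small set of joint states?*

Earlier work on inference mostly fixes the product rule and approximates the posterior. Examples are the projection method of Boyen and Koller [5], the marginal recursions of [6, 10], and Karimi's recent smoother [9]. Pfeffer [13] showed that the additive form (0.1) is what allows marginals to be propagated exactly without observations. Asavathiratham [2, §3.2] suggested that it might also reduce the cost of inference. Grigoletto and Ticozzi [8] reduce a hidden Markov model exactly, but their starting point is a given joint process.

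Small supports are well understood for a single step [11], as in Lemma 1. Using that lemma repeatedly multiplies the support by up to $(M+1)^k$ at every step. The difficulty is to find one small set that the process never has to leave.

The closest construction we know is the short code of Barak, Gopalan, Håstad, Meka, Raghavendra and Steurer [3]. It applies to $C=2^n$ non-interacting bits, each flipping with probability $2^{-d}$. Adding a product of $d$ random affine functions on $\mathbb F_2^n$ flips the bits three-wise independently. This operation preserves the Reed–Muller code of degree $d$, which has $2^{\Theta(\log^dC)}$ words for fixed $d$.

Theorem 1 below gives $2^{O(2^d\log^2C)}$ states for the same bits, which is asymptotically smaller for every $d\ge3$. It also covers arbitrary noisy interacting networks. The short code is in addition reversible and a small-set expander. We claim neither property for our processes.

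## 1.2 Completions and Closed Sets

**Definition 1.** A **completion of order $k$** is a process $(S_t)_{t\ge1}$ on $X$ with two properties.

1. The law of $S_1$ agrees to order $k$ with $\prod_c\pi^{(c)}$.
2. Whenever $P(S_t=x)>0$, the law of $S_{t+1}$ given $S_t=x$ agrees to order $k$ with $\prod_cP_c(\cdot\mid x)$.

Its **rank** is the dimension of the span of all these laws.

**Definition 2.** A set $K\subseteq X$ is **$k$-closed** if each of the laws $\prod_c\pi^{(c)}$ and $\prod_cP_c(\cdot\mid x)$, $x\in K$, agrees to order $k$ with some law on $K$. The least size of a $k$-closed set is denoted by $N_k$.

We make three comments.

- Order 1 is the condition imposed on the latent process in [6, Definition 1]. A Markov completion of order $C$ follows the product rule.
- A completion need not be Markov or time-homogeneous.
- A Markov completion whose transition matrix has rank $r$ has rank at most $r+1$. A completion emitted by a hidden Markov chain with $r$ states has rank at most $r$, because all its laws in Definition 1 are mixtures of the emission laws.

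The next proposition shows that $N_k$ governs all these ways of being small.

**Proposition 1.**

1. *Every completion of order $k$ visits at least $N_k$ joint states with positive probability. Some time-homogeneous Markov completion of order $k$ has $N_k$ states and at most $(M+1)^k$ transitions from each.*
2. *The least rank of a completion of order $k$ lies between $N_k/(M+1)^k$ and $N_k$.*
3. *In a Markov completion of order $k$, any $k$ of the variables $S_t^{(c)}$, taken at arbitrary times, have the same joint law as under the product rule.*

*Proof.* (1) The set of states visited with positive probability is $k$-closed. Conversely, on a $k$-closed set, thin the laws of Definition 2 by Lemma 1. Use them as the initial law and the transition rows.

(2) The upper bound follows from (1). Given a completion of rank $r$, apply Lemma 1 to the span of its laws $g$. The laws $\lambda g$ show that the visited states with $\lambda>0$ form a $k$-closed set. Hence $N_k\le r(M+1)^k$.

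(3) This is the closure of moments from [1]. Consider the expectation of a product of at most $k$ functions, each of one variable. Merge factors that involve the same variable, and let $t+1$ be the latest time that occurs. Conditioning on $S_1,\dots,S_t$ replaces each factor at time $t+1$ by its own conditional mean. By (0.1), that mean is a sum of functions of single variables at time $t$. Expanding gives products of at most $k$ factors at earlier times, and the expansion does not depend on the completion. Induct down to time 1. ∎

On the chain in part (1), the forward-backward and Viterbi algorithms are exact. They take $O(TN_k(M+1)^k)$ arithmetic operations for $T$ time steps, given the emission likelihoods of the individual chains. This is inference for a different joint law from the product rule, and the two posteriors can differ. So there is no conflict with Example 2.

**Example 3.** Some noise is necessary. Let chain 1 toss a fair coin, and let each chain $c>1$ copy chain $c-1$. A closed set that contains $x$ contains both $(0,x_1,\dots,x_{C-1})$ and $(1,x_1,\dots,x_{C-1})$. Hence $N_1=2^C$.

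## 1.3 Summary of the Results

The table gives bounds on the worst case of $\log N_k$ over $\varepsilon$-noisy models.

| Setting | Upper bound | Lower bound |
|---|---|---|
| $k\ge2$ | $O(k\varepsilon^{-1}\log^2M)$, Theorem 1 | $\Omega(k\varepsilon^{-1}\log^2M)$ for $k/\varepsilon\le C^{1/4}$, with $M=2C$, Theorem 3 |
| $k=1$, bounded $m$ and $\Delta$ | $O(\varepsilon^{-1}\log C)$, Theorem 2 | $\Omega(\varepsilon^{-1}\log C)$ for small $\varepsilon$ and arbitrarily large $C$, Theorem 4 |
| $k=1$, general | $O(\varepsilon^{-1}\log^2M)$, Theorem 1 | $\Omega(\varepsilon^{-1}\log^{3/2}M)$ for arbitrarily large $M$, Theorem 5 |

# Chapter 2. Constructing Completions with Few Joint States

Both constructions divide time into epochs. The noise is arranged so that *every* possible epoch forgets all but a few coordinates of its starting state. The number of states at the end of an epoch is then bounded, however many states there were at its start. Forgetting with high probability would not be enough, because rare states also count toward $N_k$.

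Section 2.1 treats every order $k$. Section 2.2 uses the extra freedom of order 1 to reach a polynomial bound.

## 2.1 Completions of Any Order

We trace the dependence of each chain backward in time, as in coupling from the past [14]. The use of logarithmically many rounds of $k$-wise independent erasure also resembles the pseudorandom restrictions of Forbes and Kelley [7].

**Theorem 1.** *For every $\varepsilon$-noisy influence model and every $k\ge1$,*
$$N_k\le\exp\big(48\,k\,\varepsilon^{-1}\ln^2M\big).$$

*Proof.* Let $q=\lceil1/\varepsilon\rceil\le3/(2\varepsilon)$. If $q\ge C$, then $|X|\le M^q$ and we are done. Assume $q<C$, and apply Lemma 2 with $\eta=1/q$.

**Seeds.** A seed gives each chain $c$ a triple: a copying rule $(p_c,f_c)$, a state $z_c$, and a number $e_c\in[q]$. Consider the law under which all these entries are independent, with laws $w_c$, $\nu_c$ and uniform. The numbers of possible triples sum over $c$ to at most $qM^3\le M^4-1$. By Lemma 1, there is a law on a set $\Omega$ of at most $M^{4k}$ seeds under which any $k$ triples keep their joint law.

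Let $L=\lceil2q\ln M\rceil$. Fix numbers $\theta_{t,c}\in[q]$ for $t\in[L]$ and $c\in[C]$. Step $t$, with a given seed, maps $x$ to the state
$$y_c=\begin{cases}z_c&\text{if }e_c=\theta_{t,c},\\ f_c(x_{p_c})&\text{otherwise.}\end{cases}$$
For any fixed $\theta$ and $x$, a random seed gives $y$ a law that agrees to order $k$ with $\prod_cP_c(\cdot\mid x)$, by (0.2).

**Choice of $\theta$.** Fix a word of $L$ seeds. From each chain $c_L$, trace a line backward: $c_{t-1}$ is the parent of $c_t$ in the $t$-th seed. Call the line *unbroken* if, for every $t\in[L]$, the $t$-th seed has $e_{c_t}\ne\theta_{t,c_t}$. Call its end $c_0$ a *source* in that case. The output of the $L$ steps depends on the input only through its values at the sources.

Now choose the $\theta_{t,c}$ independently and uniformly. The lines do not depend on $\theta$, and lines with different ends never meet. The probability that the word has at least $n$ sources is therefore at most
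$$C^n(1-1/q)^{Ln}\le(Me^{-L/q})^n\le e^{-Ln/(2q)}.$$
For $n>8kq\ln M$, this is less than $M^{-4kL}\le|\Omega|^{-L}$. So we can fix $\theta$ such that every word has at most $8kq\ln M\le4kL$ sources.

**The closed set.** Let $K_0$ contain the outputs of all words on all inputs in $X$. Add the support of an initial law given by Lemma 1. Then
$$|K_0|\le M^{4kL}m^{4kL}+(M+1)^k\le2M^{8kL}.$$
Let $K_t$ be the set of images of $K_{t-1}$ under step $t$. Since $K_L\subseteq K_0$, the set $K_0\cup\dots\cup K_{L-1}$ is $k$-closed. Its size is at most
$$2M^{8kL}\sum_{t=0}^{L-1}M^{4kt}\le M^{12kL}.$$
Finally, $L\le4\varepsilon^{-1}\ln M$. ∎

## 2.2 Completions of Order One

**Theorem 2.** *For every $\varepsilon$-noisy influence model,*
$$N_1\le C^{\,120\,\varepsilon^{-1}\log_2(m\Delta)}.$$

An epoch lasts on the order of $\varepsilon^{-1}\log C$ steps, so we can afford only $O(\log(m\Delta))$ bits per step to describe it. There are two obstacles. First, matching arbitrary real probabilities exactly takes many different seeds. We give the rare seeds more noise, so that they end the epoch sooner. Second, naming the erased chains takes about $\log(1/\varepsilon)$ bits per step. We arrange that the order of the erasures is mostly forgotten.

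For the rest of this chapter, put
$$q=\lceil2/\varepsilon\rceil\ge4,\qquad \Phi=\lceil\log_2C\rceil,\qquad L=q\Phi,\qquad R=2m^2\Delta .$$
If $C\le2q$, then $|X|\le m^{5/\varepsilon}$ and the theorem holds. We assume $C>2q$.

### 2.2.1 Splitting a Law into Levels

The following greedy lemma adapts the geometric splitting that Li [12] used for minimum entropy couplings.

**Lemma 3.** *Let $w$ be a law on a finite set $F$, and let $\gamma_1,\gamma_2,\dots>0$ sum to 1. Assume one of the following.*

*(a) $\gamma_\ell=2^{-\ell}$ for all $\ell$, and $(\sum_i\sqrt{w(i)})^2\le R$.*

*(b) $\gamma_{\ell+1}\ge\gamma_\ell/2$ for all $\ell$, and $|F|\le R$.*

*Then there are maps $g_\ell:[0,1)\to F$ such that $g_\ell(u)$ has law $w$ when $\ell$ has law $\gamma$ and $u$ is independent and uniform. For $\ell\le L$, the map $g_\ell$ is constant on each of $2^\ell R$ equal subintervals. For $\ell>L$, the maps all coincide and their fibers are intervals.*

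*Proof.* Regard $w(i)$ as the demand of $i$. Go through the subintervals of levels $1,\dots,L$ in order. A subinterval of level $\ell$ has mass $\delta=\gamma_\ell/(2^\ell R)$. Assign it to an element whose unmet demand is at least $\delta$.

Such an element exists. The total unmet demand exceeds $\sum_{j>\ell}\gamma_j\ge\gamma_\ell$. Suppose that every unmet demand were below $\delta$. In case (a), the total would be at most
$$\sum_i\min(w(i),\delta)\le\sqrt\delta\sum_i\sqrt{w(i)}\le\sqrt{\delta R}=\gamma_\ell .$$
In case (b), it would be at most $R\delta\le\gamma_\ell$. Both are contradictions.

For the levels above $L$, divide $[0,1)$ into intervals proportional to the remaining demands. ∎

### 2.2.2 An Erasure Schedule with Little Memory

We erase *labels* from $[C]$ in rounds. Each round is driven by one letter from $[q]$, and a label may be erased many times. For a finite word $a$, let $\tau_a(i)$ be the last round in which label $i$ was erased, replaced by $L$ if it exceeds $L$. Put $\tau_a(i)=0$ if $i$ has never been erased.

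**Lemma 4.** *There is a schedule with the following properties.*

1. *After any word, each label is erased in the next round by exactly one of the $q$ letters.*
2. *If $a$ has length at least $L$, then $\tau_a$ vanishes on at most $2q$ labels.*
3. *As $a$ ranges over all finite words, at most $2^{8L}$ functions $\tau_a$ occur.*

*Proof.* Divide the first $L$ rounds into $\Phi$ phases of $q$ rounds. All later rounds form phase $\Phi+1$. Keep the labels in $2q$ bins, and call a label *fresh* until its first erasure. At the start of each phase, deal the fresh labels cyclically into the bins, in increasing order. The other labels never move.

In each round, the bins are grouped into $q$ numbered pairs. The letter selects a pair, and all labels in that pair are erased. This gives (1).

In each of the first $\Phi$ phases, the bins start unmarked. Before each round, form the pairs, by a fixed rule, so that each contains a designated unmarked bin. This is possible because fewer than $q$ bins are marked. After the round, mark the designated bin of the selected pair. In phase $\Phi+1$, use any fixed pairing.

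Each of the first $\Phi$ phases erases $q$ distinct marked bins. So it reduces the number of fresh labels from $n$ to at most $q\lceil n/(2q)\rceil<n/2+q$. After $\Phi$ phases, fewer than $C2^{-\Phi}+2q\le2q+1$ remain. This gives (2).

For (3), keep two records:

- for each phase, the set of bins selected during it so far;
- for each bin, the last round in which it was selected, truncated at $L$, or $0$ if there is none.

The first record determines, phase by phase, which labels are no longer fresh and which bin holds each of them. Such a label has not moved since its first erasure. Its value of $\tau_a$ is therefore the entry of its bin in the second record. Since $L+1\le C^2\le4^\Phi$, the number of pairs of records is at most
$$4^{q(\Phi+1)}(L+1)^{2q}\le2^{4L}\cdot2^{4L}.\qquad∎$$

### 2.2.3 The Process and Its States

Apply Lemma 2 with $\eta=2/q$. Put $\sigma=1-1/q$, so that $2\sigma-1=1-\eta$. Define a law on the levels $\ell\ge1$ by
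$$\kappa_\ell=(1-\eta)(2\sigma)^{-\ell}.$$
Summing geometric series gives
$$\sum_\ell\kappa_\ell=1,\qquad\kappa_\ell\sigma^\ell=(1-\eta)2^{-\ell},\qquad\sum_\ell\kappa_\ell(1-\sigma^\ell)=\eta. \tag{2.1}$$

For each chain $c$, apply Lemma 3(a) to $w_c$. This gives a copying rule $(p_c,f_c)$ as a function of $(\ell,u)$. Apply Lemma 3(b) to $\nu_c$ with $\gamma_\ell=\kappa_\ell(1-\sigma^\ell)/\eta$, whose consecutive ratios are at least $1/(2\sigma)\ge1/2$. This gives a state $z_c$ as a function of $(\ell,u)$.

Draw $S_1$ from a law that has the correct marginals and at most $M+1$ states, as given by Lemma 1. Then run Algorithm 1 repeatedly.

> **Algorithm 1. One epoch of the order-one process**
>
> Give each chain $c$ the label $c$, and let the word $a$ be empty. While $a$ has length less than $L$, perform the following time step from the present state $x$.
>
> 1. Independently draw a level $\ell$ from $\kappa$, a uniform $u\in[0,1)$, and $\ell$ uniform letters from $[q]$.
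> 2. Append the letters to $a$, and run these $\ell$ rounds of the schedule.
> 3. Simultaneously, give each chain $c$ the label of its parent $p_c$, whether or not that label has been erased.
> 4. Move chain $c$ to $z_c$ if its new label was erased in one of these $\ell$ rounds. Otherwise move it to $f_c(x_{p_c})$.

*Proof of Theorem 2.* We first check that the process is a completion. Condition on the whole past and on $(\ell,u)$. The new label of $c$ is then fixed. By Lemma 4(1), it escapes all $\ell$ rounds with probability $\sigma^\ell$. Given the past, chain $c$ therefore moves to $s$ with probability
$$\sum_\ell\kappa_\ell\sigma^\ell\int_0^11[f_c(x_{p_c})=s]\,du+\sum_\ell\kappa_\ell(1-\sigma^\ell)\int_0^11[z_c=s]\,du .$$
By (2.1) and Lemma 3, this is the right side of (0.2). It remains to count the visited states.

**Moves.** The *move* of a step consists of $\min(\ell,L+1)$, all the copying rules, and all the states $z_c$. There are at most $2^\ell R$ moves of each level $\ell\le L$. For levels above $L$, the intervals of Lemma 3 have a common refinement with at most $\sum_c(Mm_c+m_c)\le2M^2\le2^LR$ parts. So there are at most $2^{L+2}R\le(4R)^L$ moves in all.

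An integer $n\ge1$ has $2^{n-1}$ compositions. The number of sequences of moves with total level less than $L$ is therefore at most
$$1+\sum_{n=1}^{L-1}2^{n-1}2^nR^n\le(4R)^L.$$
A complete epoch is such a sequence followed by one more move. Hence there are at most $(4R)^{2L}$ move sequences of complete epochs.

**What determines the state.** At any time in an epoch, including its end, the joint state is determined by:

- the moves made so far in the epoch;
- the function $\tau_a$;
- the values, at the start of the epoch, of the chains $i$ with $\tau_a(i)=0$.

Indeed, the moves determine the line of parents of each chain, and so its label $i$. If $\tau_a(i)=0$, the state of the chain is obtained by applying the maps $f$ along this line to the starting value of chain $i$.

Otherwise, $\tau_a(i)$ identifies the last step in which $i$ was erased. This is because the levels tell us which rounds belong to which step, and every round numbered $L$ or higher belongs to the final step. At that step the line took a value $z$ specified by the move. After that step it only copied.

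**The count.** Put $\mu=m\Delta\ge2$, so that $4R\le\mu^5$. By Lemma 4, the number of states at which an epoch can end is at most
$$(4R)^{2L}\,2^{8L}\,m^{2q}\le\mu^{20L}.$$
Including the support of $S_1$, there are at most $\mu^{21L}$ states at which an epoch can start. Every visited state is determined by such a state, a move sequence of total level less than $L$, and a function $\tau_a$. Hence
$$N_1\le\mu^{21L}\mu^{5L}\mu^{8L}=\mu^{34L}.$$
We have $q\le5/(2\varepsilon)$. Since $C>8$, we also have $\Phi\le\frac43\log_2C$. Therefore $34L\le120\,\varepsilon^{-1}\log_2C$. ∎

**Corollary 1.** *Fix $\varepsilon$, $m$ and a bound on the number of influencers. Given an $\varepsilon$-noisy influence model with rational parameters, one can construct in polynomial time a Markov completion of order 1 on polynomially many states. For this completion, exact filtering, smoothing and Viterbi decoding take polynomially many arithmetic operations.*

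*Proof.* Use the bound on the number of influencers in place of $\Delta$. Enumerate the descriptions counted above, representing $\tau_a$ by the records of Lemma 4. Discard any description that does not define a state. This gives a list of polynomial size that contains a 1-closed set.

Repeatedly delete a state $x$ if row $x$ of $BH$ is not a convex combination of the rows of $B$ indexed by the remaining states. Each test is a linear program. No member of the closed set is ever deleted, so the final list is 1-closed. The same linear programs give the transition rows, and one more gives the initial law. ∎

# Chapter 3. Networks That Need Many Joint States

We give three networks. The first shows that Theorem 1 is sharp for $k\ge2$. The second shows that the exponent in Theorem 2 must grow like $1/\varepsilon$. The third rules out a polynomial bound for general models of order 1.

In each proof, we take the Markov completion on $N_k$ states given by Proposition 1. We find a set of states that has probability at least $\alpha$ at some time, while each of its members has probability at most $\beta$. It follows that $N_k\ge\alpha/\beta$.

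We write $\rho=1-\varepsilon$. By convexity, $\rho\ge4^{-\varepsilon}$.

## 3.1 Components That Fail Independently

**Theorem 3.** *Let $k\ge2$ and $k/\varepsilon\le C^{1/4}$. There is an $\varepsilon$-noisy model of $C$ non-interacting binary chains with*
$$\log_2N_k\ge\frac{k\,(\log_2C)^2}{160\,\varepsilon}.$$

*Proof.* Every chain starts at 1. A chain at 1 stays there with probability $\rho$, and a chain at 0 stays at 0. Put $j=\lfloor k/2\rfloor$ and $L=\lfloor\log_2C/(4\varepsilon)\rfloor$.

The expected number of ones at time $L+1$ is $C\rho^L\ge\sqrt C$. So with probability at least $1/(2\sqrt C)$, there are at least $\sqrt C/2$ ones.

Fix a set $Y$ of $n\ge\sqrt C/2$ chains, and condition on a present state in which they are all 1. We bound the probability that they all stay at 1 by the standard moment argument for $k$-wise independent bits; see [4]. Put
$$\chi_c=\frac{S^{(c)}_{t+1}-\rho}{\sqrt{\rho\varepsilon}},\qquad Z=\sum_{J\subseteq Y,\ |J|=j}\ \prod_{c\in J}\chi_c .$$
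Since $2j\le k$, the products are orthonormal, and $EZ^2=\binom nj$. If all of $Y$ stays at 1, then $Z=\binom nj(\varepsilon/\rho)^{j/2}$. By Markov's inequality, this has probability at most
$$\binom nj^{-1}\Big(\frac\rho\varepsilon\Big)^j\le\Big(\frac j{\varepsilon n}\Big)^j\le\Big(\frac k{\varepsilon\sqrt C}\Big)^j\le C^{-j/4}.$$

To reach the state whose set of ones is $Y$ at time $L+1$, all of $Y$ must survive $L$ steps. That state therefore has probability at most $C^{-jL/4}$, and so $N_k\ge C^{jL/4}/(2\sqrt C)$.

The hypotheses give $C\ge256$ and $L\ge4$. Hence $2\sqrt C\le C^{5/8}$ and $jL/4\ge1$, so $N_k\ge C^{3jL/32}$. Finally, $j\ge k/3$ and $L\ge\log_2C/(5\varepsilon)$. ∎

For this model $N_1=2$, since all the components may fail together. The whole cost comes from requiring the chains to move at least pairwise independently.

## 3.2 Relay Lines with Weak Links

At order 1, the completion may correlate the chains as it likes. In particular, it may choose which parts of the network the noise destroys. We therefore need networks in which every sufficiently large surviving part records many different time steps. The following is the usual probabilistic construction of a disperser; compare Sipser [16].

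**Lemma 5.** *For $n\ge1$ and $L\ge4$, there are sets $W_1,\dots,W_{8^n}\subseteq[L]$, each of size at most $n$, such that any $L$ of them with distinct indices cover more than $L/8$ elements.*

*Proof.* Form each $W_i$ independently from $n$ independent uniform elements of $[L]$. A fixed set $U$ with $|U|\le L/8$ contains $W_i$ with probability at most $8^{-n}$. It contains at least $L$ of the sets with probability at most $\binom{8^n}{L}8^{-nL}\le1/L!<2^{-L}$. Take a union bound over $U$. ∎

For the rest of this chapter, put $L=\lfloor n/(2\varepsilon)\rfloor\ge n$. Take any $n\ge8$ large enough that $L+1\le2^{n-1}$, and fix sets $W_i$ as in Lemma 5. Note that $\rho^L\ge2^{-n}$.

**Theorem 4.** *For each $\varepsilon$, there are $\varepsilon$-noisy binary models with one influencer per chain and arbitrarily large $C$ such that*
$$N_1\ge C^{\,1/(64\varepsilon)-1}.$$

*Proof.* For each $i\le8^n$, take a line of chains $(i,0),\dots,(i,L)$. Chain $(i,0)$ starts at 1 and is 0 afterward. The other chains start at 0.

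For $t\ge1$, the only influencer of $(i,t)$ is $(i,t-1)$. If the influencer is 0, the chain moves to 0. If the influencer is 1, the chain moves to 1 with probability $\rho/2$ when $t\in W_i$, and with probability $\rho$ otherwise. Add chains that are always 0 until $C=16^n$.

Let $Y$ be the set of $i$ for which $(i,L)$ is 1 at time $L+1$. Then $E|Y|\ge8^n2^{-n}\rho^L\ge2^n$. Hence $|Y|\ge2^{n-1}\ge L$ with probability at least $2^{-2n-1}$.

Fix a state at time $L+1$ with $|Y|\ge L$. For each $t\in\bigcup_{i\in Y}W_i$, choose an $i\in Y$ with $t\in W_i$. Reaching this state requires $(i,t)$ to be 1 at time $t+1$, and that has probability at most $1/2$ given the past. By Lemma 5, there are more than $L/8$ such times. So the state has probability at most $2^{-L/8}$, and
$$N_1\ge2^{L/8-2n-1}\ge2^{n/(16\varepsilon)-4n}=C^{1/(64\varepsilon)-1}.\qquad∎$$

## 3.3 Trees That Share a Secret

Each weak link above certifies only one bit of the past. We now replace it by a step that draws a random field element and spreads the parent's state over many children. Any two children determine the parent, as in Shamir's secret sharing [15].

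**Theorem 5.** *For each $\varepsilon$, there are $\varepsilon$-noisy models with one influencer per chain, a growing number of states per chain, and arbitrarily large $M$, such that*
$$\log_2N_1\ge\frac{(\log_2M)^{3/2}}{1000\,\varepsilon}.$$

*Proof.* Let $\mathbb F$ be the field with $Q=2^{n^2}$ elements. Fix $b=8^n$ distinct elements of $\mathbb F$, called slopes. Every chain has the state space $\mathbb F^2\cup\{*\}$.

**The network.** For each $i\le8^n$, build a rooted tree of depth $L$ whose nodes are chains. If $t\in W_i$, each node at depth $t-1$ has $b$ children, one for each slope. Otherwise it has one child. The roots start at $(0,0)$ and are $*$ afterward. All other nodes start at $*$.

A node at depth $t\ge1$ is influenced only by its parent. If the parent is $*$, the node moves to $*$. If the parent is $(u,v)$, the node moves to $*$ with probability $\varepsilon$, and otherwise moves to

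- $(u,v)$, if $t\notin W_i$;
- $(u+jv,\,v')$, if $t\in W_i$, where $j$ is the node's slope and $v'$ is uniform on $\mathbb F$.

This model is $\varepsilon$-noisy, and
$$Q^2\le M\le8^n(L+1)\,b^n(Q^2+1)\le2^{6n^2}.$$

**Pinned nodes.** Fix a possible value $y$ of $S_{L+1}$. Call a leaf *pinned* if its value in $y$ is not $*$. Call an inner node pinned if its only child is pinned, or if at least two of its $b$ children are pinned.

On the event $S_{L+1}=y$, the state at time $t+1$ of a pinned node of depth $t$ is almost surely an element of $\mathbb F^2$ determined by $y$. This follows by induction from the leaves, since $u+jv$ and $u+j'v$ determine $(u,v)$ when $j\ne j'$.

Suppose that at least $L$ roots are pinned. A tree with a pinned root has a pinned node at every depth. By Lemma 5, there are more than $L/8$ depths $t$ at which some tree $i$ with $t\in W_i$ has a pinned node. Given the past, that node takes any prescribed value in $\mathbb F^2$ with probability at most $1/Q$. Therefore
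$$P(S_{L+1}=y)\le Q^{-L/8}. \tag{3.1}$$

**Many roots are pinned often enough.** Consider an unpinned node with $h$ branching levels below it. At most a fraction $h/b$ of its leaves are pinned. This again follows by induction. At a branching node, at most one child is pinned, and it contributes at most $1/b$. The other children contribute at most $(h-1)/b$ in total.

Let $\varphi$ be the fraction of pinned leaves in a tree, averaged over the $8^n$ trees. Each leaf is pinned with probability $\rho^L$, so $E\varphi\ge2^{-n}$. If fewer than $L$ roots are pinned, then
$$\varphi\le\frac L{8^n}+\frac nb\le4^{-n}\le2^{-n-1}.$$
So at least $L$ roots are pinned with probability at least $2^{-n-1}$.

Combining this with (3.1), and using $L\ge n/(4\varepsilon)$ and $n\ge8$, we get
$$\log_2N_1\ge\frac{n^2L}8-n-1\ge\frac{n^3}{64\,\varepsilon}.$$
The theorem follows from $\log_2M\le6n^2$ and $64\cdot6^{3/2}<1000$. ∎

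The linear rule $BHB^+$ has rank at most $M$. One might hope to remove its negative entries at a polynomial cost in rank. This is impossible in general.

**Corollary 2.** *For each fixed $\varepsilon$, there are $\varepsilon$-noisy models with arbitrarily large $M$ for which every stochastic matrix $G$ with $GB=BH$ has rank at least $M^{\Omega(\sqrt{\log M})}$.*

*Proof.* Such a matrix defines a completion of order 1 whose rank is at most $\operatorname{rank}G+1$. Apply Proposition 1(2) to the models of Theorem 5. ∎

# Chapter 4. Conclusions

At any fixed noise level, every influence model can be realized exactly, and for all time, on quasi-polynomially many joint states. The realization can match all $k$-variable statistics of the product rule. When any $k\ge2$ chains must move independently and $k/\varepsilon\le C^{1/4}$, the worst-case logarithm of the number of states has order $k\varepsilon^{-1}\log^2M$. When only the influence equations are imposed, and each chain has boundedly many states and influencers, the number of states is polynomial. Its worst-case degree has order $1/\varepsilon$ as $\varepsilon\to0$. These results are asymptotic, and the constants are too large to help with networks of a few dozen chains.

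Two questions about order 1 remain open. For general models, the power of $\log M$ in the worst case of $\log N_1$ lies between $3/2$ and $2$. For binary chains with unboundedly many influencers, we do not know whether $N_1$ is polynomial at each fixed $\varepsilon$.
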